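\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\grid}{\operatorname{grid}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\seq}{\operatorname{seq}}
\newcommand{\dimFS}{\dim_{\mathrm{FS}}}
\newcommand{\dimH}{\dim_{\mathrm{H}}}
\newcommand{\std}{f_{\mathrm{std}}}
\newcommand{\prefix}{\!\upharpoonright\!}

\title{On the Dimensions of Separator Enumerators\\ with Identical Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separator enumerator $f$ names a dense subset of $[0,1)$ by words over a $k$-letter alphabet. It gives each real $x$ a finite-state dimension $\dimFS^f(x)$ and a sequence $a_n^f(x)$ of best approximations from below. Pulari constructed two computable enumerators whose approximations agree at one point, where the dimensions are $0$ and $1$. We make the approximations agree at \emph{every} point and determine which pairs of dimensions $0\le\alpha\le\beta\le1$ can occur, according to the memory of the deterministic one-way machines that print the base-$k$ digits of the named values. With finite memory the condition is $\alpha=\beta$. With one stack, allowing an endmarker and non-reading moves, it is $\beta\le4\alpha$. With one queue there is no condition. Each admissible pair is attained on a set of Hausdorff dimension $\alpha$, which is the maximum possible. In fact, one fixed sequence of real-time, logarithmic-space queue enumerators, starting with the standard enumerator, realizes every sequence of dimensions in $[0,1]$.

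We also answer two questions of Pulari. There is a deterministic pushdown enumerator, in the model above, and a point of dimension $0$ whose scaled approximations are $k$-adically equidistributed. For invertible letter-to-letter pushdown machines, the infimum of the dimensions of such points is $1/2$. On the other hand, $k$-adic equidistribution characterizes $f$-normality for every separator enumerator given by a letter-to-letter machine with finite control and finitely many counters, with no invertibility hypothesis.
\end{abstract}

\section{Introduction}

The finite-state dimension of a sequence, due to Dai, Lathrop, Lutz and Mayordomo~\cite{DLLM}, is its density of information as seen by finite automata. It can be computed from block entropies~\cite{BHV} or from finite-state decompression~\cite{DM}, and it equals $1$ exactly on the normal sequences. To obtain a point-to-set principle for this dimension, Mayordomo~\cite{May} replaced base-$k$ notation by an arbitrary \emph{separator enumerator}, a map $f:\Sigma^*\to[0,1)$ with dense image, where $|\Sigma|=k$. This gives a dimension $\dimFS^f(x)$, and $x$ is called \emph{$f$-normal} when its value is $1$. Calvert et al.~\cite{Cal} studied normality with respect to all computable, or all upper semicomputable, naming systems.

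Mayordomo asked whether $f$-normality is an equidistribution property of $(k^na_n^f(x))_n$, where $a_n^f(x)$ is the best approximation to $x$ from below with a name of length at most $n$. Pulari~\cite[Theorem~1]{Pul} showed that it is not. He built two computable enumerators around the point $1/2$, with the same approximations at that point and with dimensions $0$ and $1$ there. He also showed that $k$-adic equidistribution does characterize $f$-normality when $f$ is a relabeling of base-$k$ notation by an invertible Mealy machine, and that it fails for an enumerator computable in time $O(n\log n)$. His separation concerns one point, one pair of values and two specially designed enumerators, which suggests the following problem.

\medskip
\noindent\emph{If two enumerators give the same approximations to every real, how different can their dimensions be, on how large a set, and with how little computation?}
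\medskip

We first construct enumerators $f_0,f_1,\dots$, with $f_0$ the standard one, such that $k^na_n^{f_i}(x)=\lfloor k^nx\rfloor$ for all $i$, $n$ and $x$. Each is computed by an invertible Mealy machine with one queue of logarithmic length. For every sequence $(\alpha_i)$ in $[0,1]$, the set of $x$ with $\dimFS^{f_i}(x)=\alpha_i$ for all $i$ is nonempty and has Hausdorff dimension $\inf_i\alpha_i$ (Theorem~\ref{thm:queue}). The case $\alpha_0=0$, $\alpha_1=1$ contains Pulari's theorem. Neither the Hausdorff dimension nor, for letter-to-letter machines, the order of the memory bound can be improved.

We then replace the queue by a stack, allowing an endmarker and non-reading moves. Now a pair $0\le\alpha\le\beta\le1$ occurs exactly when $\beta\le4\alpha$. If $\beta$ is required to be the standard dimension, the condition becomes $\beta\le2\alpha$, and with no stack it becomes $\alpha=\beta$ (Theorem~\ref{thm:range}). Thus the best pushdown counterpart of the pair $(0,1)$ is $(1/4,1)$.

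Finally, we settle two questions from the last section of~\cite{Pul}. One asks whether the equidistribution characterization needs the Mealy machine to be invertible. We observe that density already forces invertibility, and we extend the characterization to letter-to-letter machines with counters (Theorem~\ref{thm:counters}). The other asks whether a deterministic pushdown enumerator can have $k$-adically equidistributed approximations at a point of dimension less than $1$. It can. Invertible letter-to-letter machines come arbitrarily close to their lower bound $1/2$ (Theorem~\ref{thm:sync}), and general pushdown machines reach $0$ (Theorem~\ref{thm:zero}).

Several ingredients come from work on compression and gambling. Doty and Nichols~\cite{DN} used mirrored words to gain a factor of two with a stack, and our folding construction uses the same idea. Becher, Carton and Heiber~\cite{BCH} showed that real-time transducers with counters cannot compress normal sequences; Theorem~\ref{thm:counters} is an analogue for enumerators. Carton and Perifel~\cite{CP} showed that a deterministic pushdown transducer can compress a normal sequence. Theorem~\ref{thm:sync} uses their sequence and their stack rule, with a different output function.

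Section~\ref{sec:prelim} fixes the definitions and machine models. Section~\ref{sec:queue} treats queues, Section~\ref{sec:stack} treats stacks and finite memory, and Section~\ref{sec:equi} answers the two equidistribution questions.

\section{Preliminaries}\label{sec:prelim}

Fix $k\ge2$ and $\Sigma=\{0,\dots,k-1\}$. Logarithms and the Shannon entropy $H$ are taken to base $k$. We write $\lambda$ for the empty word, $u^R$ for the reversal of $u$, and $X\prefix n=X_1\cdots X_n$. Words and sequences are added and subtracted letterwise modulo $k$. Let $\val(u)$ be the integer with base-$k$ numeral $u$, and put $\grid(u)=\val(u)/k^{|u|}$, with $\grid(\lambda)=0$. The base-$k$ expansion of $x$ that does not end in $(k-1)^\infty$ is $\seq_k(x)$. It begins with $u$ exactly when $x$ lies in
\[
I(u)=[\grid(u),\ \grid(u)+k^{-|u|}).
\]
If $\grid(v)$ lies in the interior of $I(u)$, then $u$ is a prefix of $v$.

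A \emph{finite-state transducer} (FST) $T$ is a deterministic finite automaton over $\Sigma$ that prints a word of $\Sigma^*$ on each transition. Its total output on input $\pi$ is $T(\pi)$. We put $K^T(w)=\min\{|\pi|:T(\pi)=w\}$, with $\min\emptyset=\infty$.

\begin{definition}[Enumerators and their dimensions~\cite{May}]
A \emph{separator enumerator} (SE) is a map $f:\Sigma^*\to[0,1)$ with dense image. For $x\in[0,1)$ put
\[
K^{T,f}_\delta(x)=\min\{K^T(w):|f(w)-x|<\delta\},\qquad
\dimFS^f(x)=\inf_T\liminf_{\delta\to0^+}\frac{K^{T,f}_\delta(x)}{\log(1/\delta)},
\]
and $a_n^f(x)=\max\{f(w):|w|\le n,\ f(w)\le x\}$. The point $x$ is \emph{$f$-normal} if $\dimFS^f(x)=1$.
\end{definition}

The standard enumerator is $\std=\grid$, and we abbreviate $d(x)=\dimFS^{\std}(x)$. All enumerators that we construct have $f(\lambda)=0$, so $a_n^f(x)$ is always defined for them.

\begin{definition}[Twins]
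Two SEs $f,f'$ are \emph{twins} if $f(\Sigma^{\le n})=f'(\Sigma^{\le n})$ for every $n$.
\end{definition}

Twins give the same best approximations to every real at every length, both from below and from above. Every twin $f$ of $\std$ satisfies $k^na_n^f(x)=\lfloor k^nx\rfloor$.

\begin{definition}[Machine models]
A \emph{machine} $P$ is deterministic and has a finite control. It reads $w\in\Sigma^*$ once from left to right, followed by an endmarker, and may make moves that read nothing. It halts on every input, having printed a word $P(w)\in\Sigma^*$. An SE of the form $\grid\circ P$ is a \emph{finite-state enumerator} if $P$ has no further memory, and a \emph{pushdown enumerator} if $P$ has one stack.

A machine is \emph{synchronous} (or letter-to-letter) if each move reads one letter and prints one letter, so that the endmarker plays no role. A synchronous machine is \emph{invertible} if it permutes each $\Sigma^n$.
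\end{definition}

We also use machines with one queue, or with finitely many nonnegative counters. A move sees only the top of the stack, the front of the queue, or which counters are zero. It removes at most one symbol and adds boundedly many, or changes each counter by at most one. An invertible synchronous machine $M$ induces a bijection of $\Sigma^\infty$, and $\grid\circ M$ is a twin of $\std$.

\begin{definition}[$k$-adic equidistribution~\cite{Pul}]
An integer sequence $(b_n)$ is \emph{$k$-adically equidistributed} if, for all $m\ge1$ and all $r$, the set $\{n:b_n\equiv r\pmod{k^m}\}$ has density $k^{-m}$.
\end{definition}

We use the following known facts. Let $\Pi_\ell(u)$ be the empirical distribution of the $\lfloor|u|/\ell\rfloor$ consecutive disjoint blocks of length $\ell$ in $u$, which we call its \emph{aligned} blocks. By~\cite{DM} and~\cite{BHV} (see also~\cite{DLN}),
\begin{equation}\label{eq:fs}
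\dimFS(X)=\inf_T\liminf_{n\to\infty}\frac{K^T(X\prefix n)}n
=\inf_{\ell\ge1}\frac1\ell\liminf_{n\to\infty}H\bigl(\Pi_\ell(X\prefix n)\bigr).
\end{equation}
By~\cite[Theorem~3.3]{May}, $d(x)=\dimFS(\seq_k(x))$. Normality may be defined with aligned or with overlapping blocks, and normality to bases $k$ and $k^b$ are equivalent~\cite{KN}. Finally, $x$ is normal to base $k$ if and only if $d(x)=1$, if and only if $(\lfloor k^nx\rfloor)_n$ is $k$-adically equidistributed~\cite[Theorems~2 and~3]{Pul}.

\section{Identical approximations allow arbitrary dimensions}\label{sec:queue}

\subsection{Preliminary lemmas}

Let $x\in[0,1)$ be random with law $\mu$, and let $X=\seq_k(x)$. We say that $x$ has \emph{rate at least $s$} if almost surely
\[
\liminf_{n\to\infty}-\frac1n\log\mu\bigl(I(X\prefix n)\bigr)\ge s.
\]
By Billingsley's lemma~\cite[Section~1.4]{BP}, every set of Hausdorff dimension less than $s$ is then $\mu$-null. The first part of the next lemma is the covering argument behind the point-to-set principle of~\cite{May}.

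\begin{lemma}\label{lem:cover}
Let $f$ be an SE and $s\ge0$.
\begin{enumerate}
\item The set $\{x:\dimFS^f(x)\le s\}$ has Hausdorff dimension at most $s$.
\item If a random $x$ has rate at least $s$, then $\dimFS^f(x)\ge s$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s<s'<t$. If $\dimFS^f(x)\le s$, then for some $T$ and infinitely many $n$ the point $x$ is within $k^{-n}$ of one of the $O(k^{s'n})$ points $f(T(\pi))$ with $|\pi|\le s'(n+1)$. Since $\sum_nk^{s'n}k^{-tn}<\infty$, the set of such $x$ has $t$-dimensional Hausdorff measure zero for each $T$. There are countably many $T$, which proves (1). By (1), the set $\{x:\dimFS^f(x)<s\}$ is a countable union of sets of Hausdorff dimension less than $s$. This proves (2).
\end{proof}

Two nearby reals can have unrelated names. The next lemma shows that this does not matter when the expansion has no long constant runs.

\begin{lemma}\label{lem:names}
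Let $M$ be an invertible synchronous machine, $f=\grid\circ M$, $X=\seq_k(x)$ and $W=M^{-1}(X)$. Then $\dimFS^f(x)\le\dimFS(W)$. Equality holds if the longest constant suffix of $X\prefix n$ has length $o(n)$.
\end{lemma}
\begin{proof}
The inequality follows from $|f(W\prefix n)-x|<k^{-n}$ and~\eqref{eq:fs}.

For the converse, choose $q=q(n)=n-o(n)$ so that $X_{q+1}\cdots X_n$ is not constant. This word has a letter other than $0$ and a letter other than $k-1$. Hence $x$ is at distance at least $k^{-n}$ from both endpoints of $I(X\prefix q)$.

Let $T$ print at most $c$ letters per transition. Suppose that $k^{-n-1}<\delta\le k^{-n}$ and $|f(T(\pi))-x|<\delta$. Then $M(T(\pi))$ begins with $X\prefix q$, so $T(\pi)$ begins with $W\prefix q$. Some prefix of $\pi$ therefore has output $W\prefix q'$ with $q-c\le q'\le q$. Thus
\[
K^{T,f}_\delta(x)\ge\min_{q-c\le q'\le q}K^T(W\prefix q').
\]
Since $q/\log(1/\delta)\to1$, the result follows from~\eqref{eq:fs}.
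\end{proof}

\subsection{Construction of the queue enumerators}

Let $L_m$ be the concatenation of the $m$-digit numerals of $0,1,\dots,k^m-1$, each written with its least significant digit first. Put $C=L_1L_2\cdots$. This variant of Champernowne's sequence~\cite{Cha} is normal by the usual argument. Indeed, for fixed $\ell$ and $\varepsilon$, the proportion of words in $\Sigma^m$ whose overlapping $\ell$-block frequencies are not $\varepsilon$-close to uniform tends to zero. Since $|L_m|=O(|L_{m-1}|)$, these words cover $o(n)$ of the first $n$ positions.

Set $C^{(0)}=0^\infty$ and $C^{(i)}=0^{i-1}C$ for $i\ge1$, and define
\[
f_i(w)=\grid\bigl(w+C^{(i)}\prefix|w|\bigr).
\]
In particular, $f_0=\std$.

\begin{lemma}\label{lem:queue}
Each map $w\mapsto w+C^{(i)}\prefix|w|$ is computed by an invertible synchronous machine with one queue, whose length after $n$ moves is $O(\log n)$. For $i\ne i'$, the sequence $C^{(i')}-C^{(i)}$ is normal.
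\end{lemma}
\begin{proof}
To generate $C$, keep the current numeral in the queue with its last digit marked, and keep a carry bit in the control. Initially the queue holds a marked $0$ and the carry is $1$. Each move removes the front digit, which is the next letter of $C$. It then appends the sum of this digit and the carry modulo $k$, and updates the carry. When the removed digit is marked, the appended digit is marked if there is no outgoing carry; otherwise an extra marked $0$ is appended. In both cases the carry is then reset to $1$.

The machine adds the generated letter to its input letter, and the control implements the delay of $i-1$ moves. While $L_m$ is generated the queue has at most $m+1$ symbols, which gives the space bound.

If $i$ or $i'$ is zero, the second claim is the normality of $C$. Otherwise let $r=|i-i'|$. Up to sign and a finite prefix, the difference is $(C_{n+r}-C_n)_n$. Its block of length $\ell$ at position $n$ is the image of the block of length $\ell+r$ of $C$ at position $n$ under a fixed surjective homomorphism $\mathbb Z_k^{\ell+r}\to\mathbb Z_k^\ell$. Such a homomorphism sends the uniform distribution to the uniform distribution.
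\end{proof}

We now choose a point that follows the sequences $C^{(i)}$ in turn, each with a prescribed amount of noise. While it follows one of them, its names under all the other enumerators look normal.

\begin{theorem}\label{thm:queue}
The enumerators $f_0=\std,f_1,f_2,\dots$ are twins, each given by an invertible synchronous machine with one queue of length $O(\log n)$. In particular,
\[
k^na_n^{f_i}(x)=\lfloor k^nx\rfloor\qquad\text{for all $i$, $n$ and $x$}.
\]
For every sequence $(\alpha_i)_{i\ge0}$ in $[0,1]$, the set
\[
E=\{x\in[0,1):\ \dimFS^{f_i}(x)=\alpha_i\text{ for all }i\}
\]
is nonempty, and $\dimH E=\inf_i\alpha_i$.
\end{theorem}
\begin{proof}
The claims about the machines follow from Lemma~\ref{lem:queue}, and $\dimH E\le\inf_i\alpha_i$ follows from Lemma~\ref{lem:cover}. It remains to construct a random point that lies in $E$ almost surely and has rate at least $\inf_i\alpha_i$.

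Let $p_i$ be a distribution on $\Sigma$ with entropy $\alpha_i$. Let $\iota:\N\to\N$ take every value infinitely often, with $\iota(j)\le j$. By Lemma~\ref{lem:queue} we can choose $0=N_0<N_1<\cdots$ with $N_{j+1}\ge(j+1)N_j$ such that, for $j\ge1$,
\begin{equation}\label{eq:uniform}
\bigl\|\Pi_\ell\bigl((C^{(i')}-C^{(i)})\prefix n\bigr)-U_\ell\bigr\|_1\le\frac1j
\qquad(n\ge N_j,\quad i,i',\ell\le j,\quad i\ne i').
\end{equation}
Here $U_\ell$ is the uniform distribution on $\Sigma^\ell$. Call $(N_j,N_{j+1}]$ the $j$th \emph{phase}, and call $\iota(j)$ its \emph{type}.

Take independent letters $Z_n$, with law $p_i$ when $n$ lies in a phase of type $i$, and put $X_n=Z_n+C^{(i)}_n$ for such $n$. Then overwrite $X_{m^2}$ by $0$ and $X_{m^2+1}$ by $1$, for all $m\ge1$. Let $x$ be the real with expansion $X$. By Lemma~\ref{lem:names}, $\dimFS^{f_i}(x)=\dimFS(X-C^{(i)})$.

\smallskip\noindent\textbf{Part 1: almost surely $x\in E$.}
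Fix $i$ and $\ell$, and let $W=X-C^{(i)}$. The aligned $\ell$-blocks of $W$ are independent. By the strong law of large numbers, $\Pi_\ell(W\prefix n)$ almost surely differs from its expectation by $o(1)$.

To compute the expectation, let $n$ lie in phase $j$. We may discard the first $N_{j-1}\le n/j$ positions, the blocks that contain an overwritten position, and the blocks that cross a phase boundary. These account for $o(n)$ positions, and only phases $j-1$ and $j$ remain.

In a phase of type $i$, each block has law $p_i^{\otimes\ell}$. In a phase of type $i'\ne i$, each block has law $p_{i'}^{\otimes\ell}$ translated by the corresponding block of $C^{(i')}-C^{(i)}$. Apply~\eqref{eq:uniform} at the two ends of the part of this phase that lies in $[1,n]$. It shows that all translations occur equally often, up to an error $o(n)$. The average of all translates of any distribution is $U_\ell$. Hence, almost surely,
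\[
\Pi_\ell(W\prefix n)=\rho_n\,p_i^{\otimes\ell}+(1-\rho_n)\,U_\ell+o(1),
\]
where $\rho_n$ is the fraction of $[1,n]$ covered by phases of type $i$.

By concavity and continuity, the entropy of this distribution is at least $\ell\alpha_i-o(1)$. Along the right endpoints of the phases of type $i$ we have $\rho_n\to1$, so the entropy tends to $\ell\alpha_i$ there. Almost surely this holds for all $i$ and $\ell$ at once, and~\eqref{eq:fs} gives $x\in E$.

\smallskip\noindent\textbf{Part 2: the rate of $x$.}
Let $\mu$ be the law of $x$. Then $-\log\mu(I(X\prefix n))$ is the sum of the terms $-\log p_i(Z_m)$ over the $n-O(\sqrt n)$ positions $m\le n$ that were not overwritten, where $i$ is the type of the phase containing $m$. These terms are independent and have means at least $\inf_i\alpha_i$. Their variances are bounded in terms of $k$, because $t\log^2t$ is bounded on $(0,1]$. By Kolmogorov's strong law, $x$ has rate at least $\inf_i\alpha_i$.
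\end{proof}

By Lemma~\ref{lem:cover}, no choice of enumerators gives $E$ a larger Hausdorff dimension. The memory bound also has the optimal order. A synchronous machine with infinitely many reachable configurations has at least $n+1$ that are reachable within $n$ moves, so it needs $\Omega(\log n)$ memory cells. One with finitely many is a Mealy machine, and its enumerator has dimension $d(x)$ everywhere (see Proposition~\ref{prop:bounds}).

The extreme values occur at explicit points, and they defeat equidistribution for a single fixed enumerator.

\begin{corollary}
The real $x$ with expansion $C$ has $d(x)=1$ and $\dimFS^{f_1}(x)=0$. The rational $y=1/(k^2-1)$ has $d(y)=0$ and $\dimFS^{f_1}(y)=1$. Thus $k$-adic equidistribution of the scaled approximations is neither sufficient nor necessary for $f_1$-normality.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:names}. For $x$ we have $W=0^\infty$. For $y$ we have $W=(01)^\infty-C$. This sequence is normal, since its aligned blocks of each even length are those of $C$ up to a fixed permutation.
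\end{proof}

\section{The exact separation for finite-state and pushdown enumerators}\label{sec:stack}

\subsection{Limits on the separation}

We build FSTs as decoders of finite prefix codes. Given finitely many words and positive lengths satisfying Kraft's inequality, there is an FST that reads codewords of these lengths and prints the corresponding words.

\begin{lemma}\label{lem:dict}
Let $\ell,\Lambda\ge1$, and let $D_0,\dots,D_\ell\subseteq\Sigma^*$ satisfy $|D_m|\le\Lambda k^m$. There is an FST $S$ such that, whenever $v_i\in D_{m_i}$ for $1\le i\le t$,
\[
K^S(v_1\cdots v_t)\le m_1+\dots+m_t+t\lceil\log(\Lambda(\ell+1))\rceil.
\]
\end{lemma}
\begin{proof}
Give each member of $D_m$ a codeword of length $m+\lceil\log(\Lambda(\ell+1))\rceil$. These lengths satisfy Kraft's inequality.
\end{proof}

Consider words over two disjoint copies of $\Sigma$, called the \emph{input} and \emph{output} letters. Such a word determines the pair formed by its input letters and its output letters. A relation on $\Sigma^*$ is \emph{context-free} if it is the set of pairs determined by a context-free language, and \emph{rational} if the language can be taken regular. The next lemma does not assume that the relation is a function. This will let us apply it to a machine in both directions.

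\begin{lemma}\label{lem:select}
Let $R$ be rational and $\kappa=1$, or let $R$ be context-free and $\kappa=2$. For every $\varepsilon>0$ there are an FST $S$ and a constant $c$ with the following property. For each $\pi$ in the domain of $R$ there is a word $v$ such that
\[
(\pi,v)\in R\qquad\text{and}\qquad K^S(v)\le(\kappa+\varepsilon)|\pi|+c.
\]
\end{lemma}
\begin{proof}
Fix $\ell\ge2$ and put $n=|\pi|$. Implied constants depend only on $R$.

Suppose first that $R$ is rational. Cut an accepting path with input $\pi$ into at most $n/\ell+1$ segments, each with at most $\ell$ input letters. The \emph{type} of a segment consists of its two end states and its input word. Fix, independently of $\pi$, one path of each possible type, and replace every segment by the representative of its type. The result is an accepting path with input $\pi$; let $v$ be its output. There are $O(k^m)$ types with $m$ input letters. Lemma~\ref{lem:dict}, applied to the outputs of the representatives, gives $K^S(v)\le n+O((n/\ell+1)\log\ell)$.

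Now let $R$ be context-free. The pair $(\lambda,\lambda)$ causes no difficulty, so take a derivation tree with input $\pi$ in a fixed grammar in Chomsky normal form. Its nodes are labeled by nonterminals. Mark the $n$ leaves that produce input letters.

As long as possible, choose a lowest node that has at least $\ell$ marked leaves below it not lying below an already chosen node. At most $n/\ell$ nodes are chosen, none of them a leaf. After their deletion, each connected component of the tree has fewer than $\ell$ marked leaves. Let $Y$ be the closure of the chosen set under least common ancestors, so that $|Y|\le2n/\ell$. Deleting $Y$ leaves at most $4n/\ell+1$ components, each with fewer than $\ell$ marked leaves. At most one node of $Y$ has its parent in a given component, since the least common ancestor of two such nodes would lie in that component.

Each component is therefore a derivation $A\Rightarrow^*z$ or $A\Rightarrow^*zBz'$, with $z,z'$ terminal words. Its \emph{type} records $A$ and the input letters of $z$, and in the second case also $B$ and the input letters of $z'$. There are $O(\ell k^m)$ types with $m<\ell$ input letters in total. Fix one derivation of each possible type. Let $D_m$ consist of the output words of $z$ and of $z'$ in the representatives with $m$ input letters, so that $|D_m|=O(\ell k^m)$.

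Replace every component by the representative of its type. We obtain a derivation tree with the same input $\pi$. Its output $v$ is a concatenation in which a component with $m$ marked leaves contributes at most two words of $D_m$. Lemma~\ref{lem:dict} gives $K^S(v)\le2n+O((n/\ell+1)\log\ell)$.

In both cases it remains to take $\ell$ large.
\end{proof}

\begin{proposition}\label{prop:bounds}
If $f$ is a finite-state enumerator, then $\dimFS^f(x)=d(x)$ for all $x$. If $f$ is a pushdown enumerator, then for all $x$,
\[
\tfrac12d(x)\le\dimFS^f(x)\le2d(x).
\]
\end{proposition}
\begin{proof}
Write $f=\grid\circ P$, and let $\kappa$ be $1$ in the first case and $2$ in the second. For an FST $T$ consider
\[
R_1=\{(\pi,P(T(\pi))):\pi\in\Sigma^*\},\qquad
R_2=\{(\pi,w):T(\pi)\text{ is a prefix of }P(w)0^\infty\}.
\]
Each relation is recognized, on suitable interleavings of the two words, by a nondeterministic automaton with the same memory as $P$. For $R_1$ it feeds the output of $T$ to $P$. For $R_2$ it runs both machines and compares their outputs, always advancing the one that is behind, so a bounded buffer suffices. It guesses where the words end, and once $P$ has halted it compares the remaining output of $T$ with zeros. Hence Lemma~\ref{lem:select} applies to both relations with this $\kappa$.

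Since $R_1$ is a function, the lemma gives $S$ and $c$ with
\[
K^{S,\std}_\delta(x)\le(\kappa+\varepsilon)K^{T,f}_\delta(x)+c.
\]
As $T$ and $\varepsilon$ are arbitrary, $d(x)\le\kappa\dimFS^f(x)$.

The image of $f$ meets every interval $I(u)$, so every $\pi$ is in the domain of $R_2$. Let $X=\seq_k(x)$. If $T(\pi)=X\prefix n$ and $(\pi,w)\in R_2$, then $|f(w)-x|<k^{-n}$. The lemma therefore gives $S'$ and $c'$ with
\[
K^{S',f}_{k^{-n}}(x)\le(\kappa+\varepsilon)K^T(X\prefix n)+c'.
\]
By~\eqref{eq:fs}, $\dimFS^f(x)\le\kappa\,d(x)$.
\end{proof}

\subsection{Construction of the extremal enumerators}

The first enumerator folds its input. Let
\[
F(w)=w_1w_3w_5\cdots w_6w_4w_2,\qquad g=\grid\circ F.
\]
A pushdown machine computes $F$ by printing the letters in odd positions, pushing the others, and printing its stack at the endmarker. Since $F$ permutes each $\Sigma^n$, the enumerator $g$ is a twin of $\std$.

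\begin{proposition}\label{prop:fold}
For all $x$ we have $\dimFS^g(x)\le d(x)$. For $\gamma\in[0,1]$ and $\theta\in[\frac12,1]$, the set
\[
\{x:\ d(x)=\gamma,\ \dimFS^g(x)=\theta\gamma\}
\]
is nonempty and has Hausdorff dimension $\theta\gamma$.
\end{proposition}
\begin{proof}
We have $g(u_10u_20\cdots u_n0)=\grid(u)$, and any FST can be modified to print $0$ after each output letter. This proves the first claim. Lemma~\ref{lem:cover} gives the upper bound on Hausdorff dimension. For $\gamma=0$ the set contains $0$, so assume $\gamma>0$.

Let $p$ be a distribution on $\Sigma$ with full support and entropy $\gamma$, and let $Z_1,Z_2,\dots$ be independent with law $p$. Put $N_j=(j+1)!$ and $r_j=\lfloor(1-\theta)N_j\rfloor$. The intervals $J_j=(N_j-r_j,N_j]\subseteq(N_j/2,N_j]$, for $j\ge1$, are disjoint. Define
\[
X_n=\begin{cases}Z_{N_j+1-n}&\text{if }n\in J_j,\\ Z_n&\text{if $n$ lies in no }J_j,\end{cases}
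\]
and let $x$ be the real with expansion $X$.

\smallskip\noindent\textbf{Part 1: almost surely $d(x)=\gamma$.}
Fix $\ell$. Almost surely $\Pi_\ell(Z\prefix n)\to p^{\otimes\ell}$. Subtracting the counts for two prefixes shows that any $t$ consecutive aligned blocks of $Z\prefix n$ have count vector $t\,p^{\otimes\ell}+o(n)$, uniformly in their location.

Let $N_{j-1}<n\le N_j$. After its first $N_{j-2}=o(n)$ letters, $X\prefix n$ consists of at most four factors of $Z\prefix n$, some of them reversed. For large $j$, the number $\ell$ divides $N_{j-1}$ and $N_j$, so the reflections carry aligned blocks to reversed aligned blocks. Since $p^{\otimes\ell}$ is invariant under reversal, $\Pi_\ell(X\prefix n)\to p^{\otimes\ell}$. In particular $X=\seq_k(x)$, and~\eqref{eq:fs} gives $d(x)=\gamma$.

\smallskip\noindent\textbf{Part 2: $x$ has rate at least $\theta\gamma$.}
Let $J_j$ be the last of the intervals that meets $[1,n]$, if there is one. It covers at most $(1-\theta)n$ positions of $[1,n]$, and the earlier intervals cover $o(n)$. Thus at least $\theta n-o(n)$ positions $m\le n$ lie in none of the intervals. The probability of the observed prefix $X\prefix n$ is at most the product of $p(Z_m)$ over these positions. The strong law gives the claimed rate. By Lemma~\ref{lem:cover}, $\dimFS^g(x)\ge\theta\gamma$ almost surely.

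\smallskip\noindent\textbf{Part 3: almost surely $\dimFS^g(x)\le\theta\gamma$.}
Put $N=N_j$. The word $w=F^{-1}(X\prefix N)$ is the concatenation of the pairs $X_iX_{N+1-i}$ for $1\le i\le N/2$. For $i>N_{j-1}$, the $i$th pair is $Z_iZ_i$ if $i\le r_j$, and $Z_iZ_{N+1-i}$ otherwise. Each index $m\le N-r_j$ occurs in at most one of these pairs, and no other index occurs.

Fix $\ell$ and take a prefix code with three families of codewords. Each single letter gets a codeword of length $3$. For each $u\in\Sigma^\ell$, the word $u$ and the doubled word $u_1u_1\cdots u_\ell u_\ell$ each get a codeword of length $\lceil-\log p^{\otimes\ell}(u)\rceil+2$. The Kraft sum is at most $3/k^2<1$. Let $S$ be the decoder.

Encode the pairs of the first kind by doubled words, those of the second kind by ordinary words, and the remaining $O(N_{j-1}+\ell)$ letters singly. Almost surely,
\[
K^S(w)\le\sum_{m\le N-r_j}-\log p(Z_m)+\frac{3N}\ell+O(N_{j-1}+\ell)
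=\Bigl(\theta\gamma+\frac3\ell+o(1)\Bigr)N.
\]
Since $|g(w)-x|<k^{-N}$ and $\ell$ is arbitrary, Part 3 follows.

The random point thus lies in the required set almost surely, and Part 2 gives the lower bound on its Hausdorff dimension.
\end{proof}

The second enumerator forces each digit to be supplied twice. Write $e(v)=0v_10v_2\cdots0v_{|v|}$. The machine $G$ reads pairs $0a$, pushing $a$ each time, until it reads a nonzero letter where a pair would begin. After that, while the next input letter equals the top of the stack, it pops this letter and prints it. It stops printing for good at the first mismatch, on an empty stack, or at the endmarker. Hence
\begin{equation}\label{eq:twice}
G(e(u^R)\,1\,u)=u,\qquad
G(w)=u\ne\lambda\ \Longrightarrow\ w\text{ has a factor }e(u^R)\,b\,u\text{ with }b\in\Sigma.
\end{equation}
Define the pushdown enumerators $h=\grid\circ G$ and $g'(w)=g(w_4w_7w_{10}\cdots)$.

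\begin{proposition}\label{prop:double}
The enumerators $g'$ and $h$ are twins. For all $x$,
\[
\dimFS^{g'}(x)=\dimFS^g(x)\qquad\text{and}\qquad\dimFS^h(x)=2d(x).
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:twice} and the definition of $g'$, both enumerators map $\Sigma^{\le n}$ onto $\grid(\Sigma^{\le m})$, where $m=\max(0,\lfloor(n-1)/3\rfloor)$. The map $w\mapsto w_4w_7\cdots$ is computed by an FST, and so is the right inverse that pads with zeros. FSTs are closed under composition, so $g$ and $g'$ have the same dimensions. Proposition~\ref{prop:bounds} gives $\dimFS^h(x)\le2d(x)$.

For the reverse inequality, fix $T$ and suppose that $G(T(\pi))=u\ne\lambda$. Consider the occurrences of $e(u^R)$ and $u$ in $T(\pi)$ given by~\eqref{eq:twice}, and the shortest factors of $\pi$ during which they are printed. These two factors share at most one position, so one has length at most $(|\pi|+1)/2$. Cut that one into chunks of length $\ell$, the last possibly shorter.

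Each chunk yields a factor of $u$ as follows. Take the output of $T$ on the chunk, and trim the boundedly many letters outside the chosen occurrence. If that occurrence is $e(u^R)$, also delete the padding zeros and reverse the result. The word $u$ is the concatenation of these factors, taken in reverse order in the case of $e(u^R)$.

Each factor is determined by its chunk, the state of $T$ at the start of the chunk, the two trimming lengths, the choice of occurrence and a parity. So chunks of length $m$ yield at most $\Lambda k^m$ words, with $\Lambda$ depending only on $T$. For large $\ell$, Lemma~\ref{lem:dict} gives an FST $S$ with
\[
K^S(G(T(\pi)))\le(\tfrac12+\varepsilon)|\pi|+O(1)\qquad\text{for all }\pi.
\]
Therefore $d(x)\le\frac12\dimFS^h(x)$.
\end{proof}

\begin{theorem}\label{thm:range}
Let $0\le\alpha\le\beta\le1$. For SEs $f,f'$ put
\[
E(f,f')=\{x:\ \dimFS^f(x)=\alpha,\ \dimFS^{f'}(x)=\beta\}.
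\]
\begin{enumerate}
\item There are finite-state twins $f,f'$ with $E(f,f')\ne\emptyset$ if and only if $\beta=\alpha$.
\item There is a pushdown twin $f$ of $\std$ with $E(f,\std)\ne\emptyset$ if and only if $\beta\le2\alpha$.
\item There are pushdown twins $f,f'$ with $E(f,f')\ne\emptyset$ if and only if $\beta\le4\alpha$.
\end{enumerate}
Whenever the condition holds, the enumerators can be chosen so that this nonempty set has Hausdorff dimension $\alpha$, the maximum possible.
\end{theorem}
\begin{proof}
The conditions are necessary by Proposition~\ref{prop:bounds}, even for enumerators that are not twins. The Hausdorff dimension is at most $\alpha$ by Lemma~\ref{lem:cover}.

If $\alpha=\beta$, take $f=f'=\std$ and apply Proposition~\ref{prop:fold} with $\gamma=\alpha$ and $\theta=1$. If $\alpha<\beta\le2\alpha$, take $(g,\std)$ and apply it with $\gamma=\beta$ and $\theta=\alpha/\beta$. If $2\alpha<\beta\le4\alpha$, take $(g',h)$. By Proposition~\ref{prop:double}, $E(g',h)$ is the set in Proposition~\ref{prop:fold} with $\gamma=\beta/2$ and $\theta=2\alpha/\beta$.
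\end{proof}

\begin{corollary}\label{cor:ae}
The pushdown twins $g'$ and $h$ have no normal point in common. Lebesgue-almost every $x$ has $\dimFS^{g'}(x)=1$ and $\dimFS^h(x)=2$.
\end{corollary}
\begin{proof}
For every $x$ we have $\dimFS^{g'}(x)\le d(x)=\frac12\dimFS^h(x)$ and $d(x)\le1$. A uniformly random point has rate at least $1$, so Lemma~\ref{lem:cover} applies.
\end{proof}

The first claim of Corollary~\ref{cor:ae} depends on defining $f$-normality by dimension exactly $1$, as in~\cite{Pul}. The notion of strong $f$-normality in~\cite{Cal} also admits dimensions above $1$.

\section{Equidistribution and $f$-normality for counters and stacks}\label{sec:equi}

\subsection{Synchronous machines with counters}

The following theorem extends~\cite[Theorem~4]{Pul}. The case of no counters answers the question about non-invertible Mealy machines: one that fails to permute some $\Sigma^n$ does not define an SE at all.

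\begin{theorem}\label{thm:counters}
Let $M$ be a synchronous machine whose only memory beyond its control is $r\ge0$ counters. Suppose that $f=\grid\circ M$ is an SE. Then $M$ is invertible, and $\dimFS^f(x)=d(x)$ for all $x$. Consequently, $x$ is $f$-normal if and only if $(k^na_n^f(x))_n$ is $k$-adically equidistributed.
\end{theorem}
\begin{proof}
Let $u\in\Sigma^n$. By density, some $f(w)$ lies in the interior of $I(u)$. Then $u$ is a prefix of $M(w)$, so $M(w\prefix n)=u$. Thus $M$ maps $\Sigma^n$ onto itself and is invertible. In every reachable configuration it must permute the letters. Hence $M^{-1}$ is also computed by a synchronous machine with $r$ counters, which simulates $M$ on the unique letter giving the required output.

Let $T$ print at most $c$ letters per transition, and cut its input into chunks of length $\ell$, the last possibly shorter. During one chunk, $M$ makes at most $c\ell$ moves on the output of $T$. What it prints is determined by the chunk, the two control states, and the counter values truncated at $c\ell$. So Lemma~\ref{lem:dict} applies with $\Lambda=O(\ell^r)$. For large $\ell$ it gives
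\[
K^S(M(T(\pi)))\le(1+\varepsilon)|\pi|+O(1).
\]
This proves $d(x)\le\dimFS^f(x)$, and the same argument for $M^{-1}$ proves the reverse inequality. The last claim follows because $k^na_n^f(x)=\lfloor k^nx\rfloor$.
\end{proof}

\subsection{Pushdown counterexamples}

Adding a stack to an invertible Mealy machine, with no other change, already breaks the characterization.

\begin{theorem}\label{thm:sync}
Let $k\ge2$ and $\varepsilon>0$. There are an invertible synchronous pushdown machine $M$ and a point $x$ such that, for $f=\grid\circ M$, the sequence $(k^na_n^f(x))_n$ is $k$-adically equidistributed and $\dimFS^f(x)\le\frac12+\varepsilon$. For every machine of this kind, equidistribution implies $\dimFS^f(x)\ge\frac12$.
\end{theorem}
\begin{proof}
For such a machine, equidistribution is equivalent to $d(x)=1$. The last claim therefore follows from Proposition~\ref{prop:bounds}.

Choose $b\ge1/\varepsilon$ and use the stack alphabet $\Gamma=\Sigma^b$. The machine handles its input in blocks of length $b$. Letter by letter, it prints the sum of the input block and the top stack symbol, using $0^b$ if the stack is empty. It remembers the output block $a\in\Gamma$ in its control. On the last move of the block, it pops if the top symbol is $a$ and pushes $a$ otherwise. Each move translates the input letter by an amount fixed by the earlier letters, so $M$ is invertible.

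Adjacent stack symbols are always distinct. It follows that printing the same block twice in succession restores the stack. By induction, so does printing $u\widetilde u$, where $u\in\Gamma^*$ and $\widetilde u$ is its reversal over $\Gamma$.

Let $u_m$ be the concatenation of the words of $\Gamma^m$ in lexicographic order, and let $X=u_1\widetilde u_1u_2\widetilde u_2\cdots$. This sequence is normal over $\Gamma$~\cite[Proposition~2]{CP}, and hence over $\Sigma$. Let $x$ have expansion $X$, and let $W=M^{-1}(X)$.

The stack is empty after each factor $u_m\widetilde u_m$. If $t$ blocks have been printed by then, exactly $t/2$ of them caused a pop. A pop occurs only when the input block is $0^b$. Let $S$ be an FST that decodes $0$ as $0^b$, and $1a$ as $a$ for $a\in\Gamma$. At these times,
\[
K^S(W\prefix bt)\le t+bt/2.
\]
Lemma~\ref{lem:names} now gives $\dimFS^f(x)\le\frac12+\frac1b$.
\end{proof}

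For general pushdown enumerators the bound $1/2$ disappears. The stack can append a short word to each approximation, so that its last digits are unrelated to the nearby digits of $x$.

\begin{theorem}\label{thm:zero}
For every $k\ge2$ there are a pushdown enumerator $f$ and a computable point $x$ such that $(k^na_n^f(x))_n$ is a $k$-adically equidistributed sequence of integers and $\dimFS^f(x)=0$.
\end{theorem}
\begin{proof}
For $v\in\Sigma^*$ and $t\ge1$ define the \emph{packet}
\[
B(v,t)=1\,e(v)\,1^t\,0\,v^R,\qquad |B(v,t)|=3|v|+t+2.
\]
A concatenation of packets can be parsed uniquely from left to right. Indeed, $e(v)$ ends at the first $1$ in a position where a pair would begin, the run $1^t$ ends at the next $0$, and exactly $|v|$ letters follow that $0$.

\smallskip\noindent\textbf{Step 1: the enumerator.}
Put $P(\lambda)=\lambda$. If the first input letter is $0$, the machine $P$ prints every second letter of the remaining input. This \emph{slow mode} produces every word, so $f=\grid\circ P$ is an SE. In this mode $|P(w)|\le|w|/2$. If the first letter is nonzero, $P$ prints $1$ and enters the first of the following two stages.
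\begin{itemize}
\item \emph{Load.} On three letters $0aa'$, print $0a$, push $a$, and remain in this stage. On two letters $aa'$ with $a\ne0$, print $1$ and go to Run. If the input ends, halt.
\item \emph{Run.} On a nonzero letter, print $1$. On $0$ or the endmarker, print $0$ and pop the whole stack onto the output. Then halt if the symbol was the endmarker; otherwise print $1$ and go to Load.
\end{itemize}
Outside slow mode, the output is a concatenation of packets, possibly followed by a word $1e(v)$. Charge to each packet the input letter that causes its initial $1$. Then $B(v,t)$ costs $1+3|v|+2+(t-1)=|B(v,t)|$ input letters, and a final word $1e(v)$ costs at least its length.

Hence $|P(w)|\le|w|$ for all $w$, so $k^na_n^f(x)$ is always an integer. Moreover, every concatenation $z$ of packets is the output on some input of length $|z|$.

\smallskip\noindent\textbf{Step 2: the point.}
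Let $v_j^R$ be the base-$k$ numeral of $j$, and let $x$ have expansion
\[
X=B(v_1,1)\,B(v_2,2)\,B(v_3,3)\cdots.
\]
The $j$th packet has length $j+O(\log j)$, so the letter $1$ has frequency $1$ in $X$. By~\eqref{eq:fs}, $d(x)=0$. Proposition~\ref{prop:bounds} gives $\dimFS^f(x)=0$.

\smallskip\noindent\textbf{Step 3: the approximations.}
Let $s_j$ be the concatenation of the first $j-1$ packets of $X$. For $1\le t<j$ put
\[
y=s_j\,1\,e(v_j)\,1^t,\qquad z=y\,0\,v_j^R=s_jB(v_j,t),\qquad n=|z|.
\]
We claim that $a_n^f(x)=\grid(z)$. The word $z$ has a name of length $n$, and $\grid(z)<x$ because $X$ begins with $y1$.

Suppose that $|w|\le n$ and $\grid(z)\le f(w)\le x$. Then $f(w)\in I(y)$. Since $y$ ends in $1$, it is a prefix of $P(w)$. As $n\ge3|v_j|+3$, we have $|y|>n/2$, which excludes slow mode. By unique parsing, $P(w)$ begins with $s_jB(v_j,t')$ for some $t'\ge t$. The bound $|P(w)|\le n$ now forces $P(w)=z$, proving the claim.

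Fix $m\ge1$. For $j\ge k^m$ the claim gives
\[
k^na_n^f(x)=\val(z)\equiv j\pmod{k^m}
\]
at $j-1$ of the $j+O(\log j)$ positions $n$ of the $j$th packet. If $N$ lies in the $J$th packet, then $N=J^2/2+O(J\log J)$. The number of $n\le N$ with residue $r$ is
\[
\sum_{\substack{j<J\\ j\equiv r\ (\mathrm{mod}\ k^m)}}j+O(J\log J)=\frac{J^2}{2k^m}+O(J\log J).
\]
Dividing by $N$ gives the limiting frequency $k^{-m}$.
\end{proof}

\section{Discussion and open questions}

Agreement of all best approximations places no constraint on dimensions in $[0,1]$, even for real-time queue machines. The constraints come from the type of memory. Relative to base-$k$ notation, finite memory and synchronous counters preserve dimension, while a stack changes it by at most a factor of two in either direction. Both extremes can occur at the same point, which accounts for the constant $4$ in Theorem~\ref{thm:range}.

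The extremal machines in that theorem are not synchronous, and the twins $g'$ and $h$ enumerate the grid more slowly than $\std$. We do not know the exact set of pairs attained by two synchronous pushdown enumerators, nor whether the infimum $1/2$ in Theorem~\ref{thm:sync} is attained. Pulari's broader problem, to find the widest natural class of enumerators for which equidistribution characterizes normality, also remains open. Among synchronous machines, Theorems~\ref{thm:counters} and~\ref{thm:sync} show that such a class can allow any finite number of counters but cannot allow an unrestricted stack.

\end{document}
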